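\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Non-Convergence of Adversarial Training\\ in Adversarial Robustness Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training can be modeled as alternating best responses in a zero-sum game. Balcan, Pukdee, Ravikumar and Zhang showed that these dynamics can fail to converge for a linear classifier, although the game has a unique equilibrium classifier and that classifier is robust. In this paper, we prove their non-convergence theorem by comparing two numbers: every attack raises the hinge risk to at least a fixed level, and every retraining step brings it down to a lower one. The proof needs no information about the signs, norm or distribution of the learned weights, and it works under a weaker hypothesis. We also include a compact proof of their equilibrium results.
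\end{abstract}

\section{INTRODUCTION}

Small perturbations of the input can ruin the predictions of an accurate classifier. Adversarial Training (AT) \citep{madry} defends against them by repeatedly attacking the current model and training on the attacked data. \citet{balcan} studied the version of AT in which both steps are solved exactly, in their Symmetric Linear Adversarial Robustness (SLAR) game. Their main theorem (Theorem~10 there, stated in simplified form as Theorem~3) says that AT does not converge on a family of distributions with many non-robust features.

Their proof follows the weights. It shows that a non-robust weight cannot keep its sign from one round to the next, and it bounds the norm of an SVM solution from above and below. It then compares the solution with another vector of equal norm to show that a fixed fraction of the weight is non-robust. Hence the only possible limit is zero, which the norm bound excludes. These steps occupy their Theorems~1, 9 and~10 and Lemmas~3--6.

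In this work, we follow the risk instead. Suppose that the first feature equals the label with probability $p\ge 1/2$ and that the other features are non-robust. By Jensen's inequality, \emph{every} linear classifier has hinge risk at least $2(1-p)$ under its own worst-case attack. Once the attack is frozen, an explicit classifier does better than this by a fixed amount. The weights must therefore move a fixed distance in every round. This is the whole proof of Theorem~\ref{thm:main}, which implies their Theorem~10 with its printed constants. The convention $p\ge1/2$ is tacit in that theorem, which is false without it (Appendix~\ref{app}).

The remaining results are supplements that Theorem~\ref{thm:main} does not use. Theorem~\ref{thm:large} replaces the ``large enough'' parameters of the simplified statement by an absolute threshold. Theorem~\ref{thm:nash} covers the existence, uniqueness and robustness of the equilibrium.

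\section{RELATED WORK}

\subsection{Adversarial Robustness}
The data model originates with \citet{tsipras}, who take $p\ge1/2$ and Gaussian non-robust features. They show that the standard SVM relies on those features, while the minimizer of the adversarial loss is robust. The closest work to ours is \citet{balcan}, and we know of no later proof of their theorem. Other analyses of the convergence of AT treat different settings, such as separable data \citep{charles} and interactions between training batches \citep{xu}.

Our elementary ingredients have precedents. The test vector in Step~2 below, and the estimate of its loss, appear in the proof of Lemma~6 of \citet{balcan}, where they serve to bound a norm. Conditional Jensen arguments appear in their Lemma~3 and Theorem~7. Splitting the loss according to the first feature goes back to \citet{tsipras}, and \citet{balcan} use it to get a lower bound of $1-p$ for classifiers dominated by that feature. Our contribution is to bound the risk \emph{before} retraining. At that moment the larger bound $2(1-p)$ holds for all classifiers, so the structure of the solution never has to be analyzed.

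\subsection{Dynamics in Games}
It is well known that best-response dynamics cannot settle in a finite game without a pure equilibrium; see, for example, \citet{zhang}. The SLAR game does have a pure equilibrium. Our proof can be read as a quantitative use of the same principle in a smaller game, where the adversary has only the attacks that AT can produce (Section~\ref{sec:disc}).

\section{SETUP}

We use the model of \citet{balcan}. A random example is a pair $(x,y)\in\R^n\times\{-1,1\}$, and a vector $w\in\R^n$ predicts $\sign(w^\top x)$. Fix a perturbation budget $\varepsilon>0$ and a regularization parameter $\lambda>0$. We write $a_+=\max(0,a)$ and apply $\sign$ coordinatewise, with $\sign(0)=0$.

\begin{assumption}[Symmetrical mean]
There is $\mu\in\R^n$ with $\E[x\mid y]=y\mu$.
\end{assumption}
\begin{assumption}[Independent features]
Conditionally on $y$, the coordinates of $x$ are independent.
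\end{assumption}

Put $z=yx$. Conditioning first on $y$ and the other features, the two assumptions give
\begin{equation}\label{eq:cond}
\E[z_i\mid (z_j)_{j\ne i}]=\mu_i .
\end{equation}
In particular, the $z_i$ are uncorrelated when their variances are finite.

\begin{definition}[Non-robust feature]
Feature $i$ is non-robust if $|\mu_i|\le\varepsilon$.
\end{definition}

\subsection{The SLAR Game}
The adversary chooses a measurable function $\delta$ with $\|\delta(x,y)\|_\infty\le\varepsilon$ to maximize
\[
U(\delta,w)=\E\big[\big(1-yw^\top(x+\delta(x,y))\big)_+\big]+\frac\lambda2\|w\|_2^2 ,
\]
and the defender chooses $w$ to minimize it. For $s\in[-1,1]^n$, let $\delta_s(x,y)=-y\varepsilon s$. The risk and the SVM objective under this attack are
\[
R_s(w)=\E\big[\big(1-w^\top(z-\varepsilon s)\big)_+\big],
\qquad
\cL_s(w)=R_s(w)+\frac\lambda2\|w\|_2^2=U(\delta_s,w).
\]
The function $\cL_s$ is continuous, coercive and strictly convex, so it has a unique minimizer. Every attack satisfies $-yw^\top\delta\le\varepsilon\|w\|_1$, so $\delta_s$ is a best response to $w$ whenever $w^\top s=\|w\|_1$.

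\subsection{Adversarial Training}
As in \citet{balcan}, AT answers $w$ with the attack $\delta_{\sign(w)}$ and then retrains exactly. Starting from an arbitrary $w^{(0)}$, its iterates are
\[
w^{(t+1)}=\argmin_{w}\ \cL_{\sign(w^{(t)})}(w).
\]

\section{NON-CONVERGENCE OF ADVERSARIAL TRAINING}

In this section, we work with the distributions in Definition~2 of \citet{balcan}.

\begin{definition}[Data distribution]\label{def:data}
Let $n=d+1$ with $d\ge1$, and let Assumptions 1 and 2 hold, with
\begin{enumerate}
\item $y$ uniform on $\{-1,1\}$;
\item $x_1=y$ with probability $p$, and $x_1=-y$ otherwise;
\item $0<\mu_j<\varepsilon$ and $\operatorname{Var}(x_j\mid y)=\sigma_j^2<\infty$ for $j\ge2$.
\end{enumerate}
\end{definition}

Here $\mu_1=2p-1$. Setting $\sigma_1^2=4p(1-p)$, we have $\operatorname{Var}(z_i)=\sigma_i^2$ for all $i$. For $s\in\{-1,0,1\}^n$, define
\[
m_s=\mu-\varepsilon s,
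\qquad
\bar\sigma_s^2=\frac{\sum_i m_{s,i}^2\,\sigma_i^2}{\|m_s\|_2^2}.
\]
Note that $m_s\ne0$, since $0<\mu_2<\varepsilon$. All maxima over $s$ below range over $\{-1,0,1\}^n$.

\begin{theorem}[AT does not converge]\label{thm:main}
For the distribution in Definition~\ref{def:data}, let
\[
A=2\min(p,1-p),\qquad
B=\max_s\Big(\frac{\bar\sigma_s}{2\|m_s\|_2}+\frac{\lambda}{2\|m_s\|_2^2}\Big),\qquad
C=\E\|x\|_2+\varepsilon\sqrt n .
\]
Then $\|w^{(t+1)}-w^{(t)}\|_2\ge (A-B)/C$ for every $t\ge0$. In particular, if $B<A$, then AT does not converge from any starting point.
\end{theorem}

\begin{proof}
Write $w=w^{(t)}$, $w'=w^{(t+1)}$ and $s=\sign(w)$.

\medskip\noindent\textbf{Step 1: after the attack, the risk is at least $A$.}
By \eqref{eq:cond}, and because $|\mu_j|\le\varepsilon$ for $j\ge2$,
\[
\E\big[1-w^\top(z-\varepsilon s)\mid z_1\big]
=1-w_1z_1-\sum_{j\ge2}w_j\mu_j+\varepsilon\|w\|_1\ \ge\ 1-w_1z_1 .
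\]
Conditional Jensen's inequality now gives
\[
R_s(w)\ \ge\ p\,(1-w_1)_++(1-p)(1+w_1)_+\ \ge\ A,
\]
since the two positive parts sum to at least $2$.

\medskip\noindent\textbf{Step 2: after retraining, the risk is at most $B$.}
Let $v=m_s/\|m_s\|_2^2$ and $X=1-v^\top(z-\varepsilon s)$. Then $\E X=0$ and $\E X^2=\sum_i v_i^2\sigma_i^2=\bar\sigma_s^2/\|m_s\|_2^2$. Since $X$ is centered, $\E[X_+]=\frac12\E|X|\le\frac12\sqrt{\E X^2}$. As $w'$ minimizes $\cL_s$,
\[
R_s(w')\ \le\ \cL_s(w')\ \le\ \cL_s(v)=\E[X_+]+\frac{\lambda}{2\|m_s\|_2^2}\ \le\ B .
\]

\medskip\noindent
The positive part is $1$-Lipschitz, so the two steps yield
\[
A-B\ \le\ R_s(w)-R_s(w')\ \le\ \E\big|(w'-w)^\top(z-\varepsilon s)\big|\ \le\ C\|w'-w\|_2 . \qedhere
\]
\end{proof}

The theorem of \citet{balcan} follows at once. They write $\mu+\varepsilon s$ in place of $m_s$, which does not affect a maximum over $s$.

\begin{corollary}[\citealp{balcan}, Theorem 10]\label{cor}
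For the distribution in Definition~\ref{def:data} with $p\ge1/2$, AT does not converge if
\begin{equation}\label{eq:orig}
p<1-\max_s\Big(\frac{\bar\sigma_s}{2\|m_s\|_2}+\frac{\lambda}{4\|m_s\|_2^2}+\frac{\bar\sigma_s}{\sqrt{2\lambda}}\Big).
\end{equation}
\end{corollary}
\begin{proof}
$B$ is at most twice the maximum in \eqref{eq:orig}, so $B<2(1-p)=A$.
\end{proof}

The coefficient $1/4$ in \eqref{eq:orig} traces back to a dropped factor of two in the last display of the proof of their Lemma~6. Corollary~\ref{cor} shows that the printed condition is nevertheless sufficient, even with its third term deleted.

\subsection{The Simplified Statement}
Theorem~3 of \citet{balcan} assumes bounded variances and $\varepsilon>2\mu_j$ for $j\ge2$, and asserts non-convergence when $d$ and $\lambda$ are large enough. Under these assumptions, $\bar\sigma_s\le\sigma_{\max}:=\max_i\sigma_i$ and $\|m_s\|_2\ge\|\mu'\|_2$, where $\mu'=(0,\mu_2,\dots,\mu_n)$. So Theorem~\ref{thm:main} applies whenever
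\[
\frac{\sigma_{\max}}{\|\mu'\|_2}+\frac{\lambda}{\|\mu'\|_2^2}<4\min(p,1-p).
\]
For $p\ge1/2$, this is implied by the condition in their Theorem~2, which is what ``large enough'' refers to there. Both conditions require $\|\mu'\|_2^2$ to be large relative to $\lambda$. A separate short argument proves the statement with no relation between $d$ and $\lambda$.

\begin{theorem}[Large regularization]\label{thm:large}
For the distribution in Definition~\ref{def:data}, with any $d\ge1$ and $p\in[0,1]$, AT does not converge if $\lambda>2$.
\end{theorem}
\begin{proof}
Each iterate is determined by the signs of the previous one, so the iterates lie in a finite set. If they converge, they are eventually equal to some $w$, which minimizes $\cL_s$ for $s=\sign(w)$. From $\frac\lambda2\|w\|_2^2\le\cL_s(w)\le\cL_s(0)=1$ we get $|w_1|<1$. At $u=(w_1,0,\dots,0)$, the argument of the hinge is therefore $1-w_1z_1+\varepsilon|w_1|>0$, and so
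\[
\cL_s(u)=1-w_1\mu_1+\varepsilon|w_1|+\frac\lambda2w_1^2
\ \le\ 1-w^\top\mu+\varepsilon\|w\|_1+\frac\lambda2\|w\|_2^2\ \le\ \cL_s(w).
\]
By uniqueness of the minimizer, $w=u$, and hence $w_2=s_2=0$. The argument of the hinge is strictly positive at $w$, and the difference quotients in $w_2$ are dominated by $|z_2|$. We may thus differentiate under the expectation to get $\partial\cL_s(w)/\partial w_2=-\mu_2\ne0$. This is impossible at a minimizer.
\end{proof}

\section{PROPERTIES OF THE NASH EQUILIBRIUM}

We now assume only Assumptions 1 and 2. For completeness, we prove Theorems~4--7 of \citet{balcan} together. The equilibrium attack and the Jensen step are theirs, as is the remark that uniqueness transfers robustness to all equilibria. Only the condensed arrangement is ours.

\begin{definition}[Nash equilibrium]
A pair $(\delta,w)$ is a pure Nash equilibrium if $\delta$ maximizes $U(\cdot,w)$ and $w$ minimizes $U(\delta,\cdot)$.
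\end{definition}

Optimal Adversarial Training (OAT) is the direct minimization of $F(w)=\max_\delta U(\delta,w)$.

\begin{theorem}[Existence, robustness and uniqueness]\label{thm:nash}
The SLAR game has a pure Nash equilibrium $(\delta^*,w^*)$ with $w_i^*=0$ for every non-robust feature $i$. Every pure Nash equilibrium has the classifier $w^*$, and $w^*$ is the unique solution of OAT.
\end{theorem}
\begin{proof}
Let $s_i$ be the point of $[-1,1]$ nearest to $\mu_i/\varepsilon$. Put $m=\mu-\varepsilon s$, $\delta^*=\delta_s$ and $w^*=\argmin\cL_s$. Then $m_i=0$ for non-robust features, and $s_i=\sign(m_i)$ for all other features.

Suppose that $w_i^*m_i\le0$, and let $u$ be $w^*$ with coordinate $i$ set to zero. Jensen's inequality conditional on $(z_j)_{j\ne i}$, together with \eqref{eq:cond}, gives
\[
R_s(w^*)\ \ge\ \E\big[\big(1-u^\top(z-\varepsilon s)-w_i^*m_i\big)_+\big]\ \ge\ R_s(u).
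\]
Hence $\cL_s(u)\le\cL_s(w^*)$, which forces $w_i^*=0$. It follows that $w^*$ vanishes on the non-robust features, and that $s_i=\sign(w_i^*)$ whenever $w_i^*\neq0$. Thus $s^\top w^*=\|w^*\|_1$, so $\delta^*$ is a best response to $w^*$ and $(\delta^*,w^*)$ is an equilibrium.

For $w\ne w^*$ we have $F(w^*)=\cL_s(w^*)<\cL_s(w)\le F(w)$, so $w^*$ is the unique solution of OAT. Finally, any equilibrium $(\delta,w)$ satisfies $F(w)=U(\delta,w)\le U(\delta,w^*)\le F(w^*)$, and therefore $w=w^*$.
\end{proof}

\section{EXAMPLE}

The synthetic experiment of \citet{balcan} uses $d=2000$, $p=0.7$, $\mu_j=\sigma_j=0.01$ for $j\ge2$, $\varepsilon=0.02$ and $\lambda=0.01$. Condition \eqref{eq:orig} fails for these parameters, because its third term exceeds $4$ at $s=0$. Theorem~\ref{thm:main} does cover them. For any $s$, put $a=|m_{s,1}|$ and $b=(\sum_{j\ge2}m_{s,j}^2)^{1/2}\ge\sqrt{0.2}$. Using $a^2+b^2\ge2ab$,
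\[
\frac{\bar\sigma_s}{\|m_s\|_2}=\frac{\sqrt{0.84a^2+10^{-4}b^2}}{a^2+b^2}\le\frac{\frac12\sqrt{0.84}+0.01}{b}<1.05,
\qquad \frac{\lambda}{\|m_s\|_2^2}\le0.05 .
\]
So $B<0.55<0.6=A$, and exact AT on this distribution does not converge.

\section{DISCUSSION}\label{sec:disc}

The two steps in the proof of Theorem~\ref{thm:main} show that, when $B<A$,
\[
\max_{s\in\{-1,0,1\}^n}\ \min_w\cL_s(w)\ \le\ B\ <\ A\ \le\ \min_w\ \max_{s\in\{-1,0,1\}^n}\cL_s(w).
\]
AT thus confines the adversary to a game with no pure equilibrium. Theorem~\ref{thm:nash} closes the gap by allowing fractional $s$, which AT never plays.

Since the proof looks only at objective values, it also tolerates inexact training. If each retraining step is within $\eta<A-B$ of the optimal value, the weights still move by at least $(A-B-\eta)/C$ per round. For the same reason, the proof does not recover the intermediate bound of \citet{balcan} on the fraction of weight that is non-robust. It also leaves open the behavior of AT with only a few gradient steps per round, where the optimization error may exceed $A-B$.

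\appendix
\section{THE CONVENTION $p\ge 1/2$}\label{app}

\citet{tsipras} assume $p\ge1/2$ explicitly. \citet{balcan} adapt their model without restating this assumption. We show that it cannot simply be deleted from Corollary~\ref{cor}.

Take $d=1$, $p=0$, $\varepsilon=1/5$ and $\lambda=12/25$. Let $z_2$ be uniform on $\{2/5,-1/5\}$ and independent of $y$. Then $\mu=(-1,1/10)$, $\sigma_1=0$ and $\sigma_2=3/10$. For every $s$ we have $\|m_s\|_2\ge4/5$ and $\bar\sigma_s\le3/10$. The maximum in \eqref{eq:orig} is therefore at most $\frac3{16}+\frac3{16}+\frac{0.3}{\sqrt{0.96}}<1$, and \eqref{eq:orig} holds.

Now let $w=(-5/4,0)$ and $s=\sign(w)=(-1,0)$, so that $z-\varepsilon s=(-4/5,z_2)$. Define $\alpha=1/2$ when $z_2=2/5$, and $\alpha=1$ otherwise. Then $\E\alpha=3/4$ and $\E[\alpha z_2]=0$. Since $r_+\ge\alpha r$ for all real $r$, every $u\in\R^2$ satisfies
\[
\cL_s(u)\ \ge\ \frac34+\frac35u_1+\frac6{25}\|u\|_2^2 .
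\]
The right side is minimized at $u=w$. Equality holds there, because the argument of the hinge is identically zero. Hence $w$ minimizes $\cL_{\sign(w)}$, and AT started at $w$ is constant.

\end{document}
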